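# When Steepest Descent Solves Least Squares Matching Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brockett relaxed the problem of matching two sets of $m$ points in $\mathbb R^n$ to a minimization over the orthogonal group $O(m)$. He showed that a sufficiently accurate match is a local attractor of steepest descent. We give conditions under which it attracts almost every trajectory. For independent pairs of standard Gaussian vectors with correlation $\rho$, and for $n/\log m\to\infty$, the threshold is $n\rho^2=12\log m$. With probability tending to one, almost every trajectory finds the true correspondence above this threshold, and a wrong correspondence is an attractor below it. For arbitrary $n\ge2$ we locate the threshold up to a constant factor. The proof rests on a deterministic criterion involving walks through the data. We also show that, for arbitrary data whose errors are less than half the nearest neighbor distances, a relaxation on $O(2m)$ finds the best match from almost every initial condition.

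## INTRODUCTION

This paper concerns the global behavior of steepest descent for the function

$$\eta(\Theta)=\sum_{i,j=1}^m\|x_i-y_j\|^2\,\Theta_{ij}^2,\qquad \Theta\in O(m),$$

where $x_1,\dots,x_m$ and $y_1,\dots,y_m$ are points of $\mathbb R^n$. By a *matrix of the permutation* $\pi$ we mean one with entries $\pm1$ in the positions $(\pi(j),j)$ and zeros elsewhere. At such a matrix $\eta$ equals the least squares cost $\sum_j\|x_{\pi(j)}-y_j\|^2$. A permutation of least cost is a *best match*.

Let $Q_a$ and $N_a$ be the diagonal matrices listing the $a$th coordinates of the $x$'s and of the $y$'s. Then $\eta=\text{const}-2\phi$, where

$$\phi(\Theta)=\sum_{a=1}^n\operatorname{tr}\Theta^TQ_a\Theta N_a=\sum_{i,j}\langle x_i,y_j\rangle\Theta_{ij}^2 .$$

The descent equation for $\eta$ is

$$\dot\Theta=2\sum_{a=1}^n\left(Q_a\Theta N_a-\Theta N_a\Theta^TQ_a\Theta\right).\tag{1}$$

Up to conventions of sign, transposition and time scale, this is the equation of Brockett [1]. His Theorem 5 says that the best match is a local attractor if the errors are small in comparison with the distances between neighboring points.

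The local theory was completed by Brockett and Wong [2], who identified the stable permutations with those that cannot be improved by an interchange; see also Wong [3]. Ge, Cheng, Zhang and Wu [4] have recently studied the unitary version. They classify the stationary points at which each term of $\phi$ is stationary separately, and exhibit false optima arising from cyclic exchanges. These results examine special stationary points. A global theorem must also account for all the others, which are not known explicitly when $n>1$. It also needs more than accuracy.

**Example.** Let $x_j=y_j$, $j=1,\dots,5$, be the vertices of a regular pentagon. The identity is a perfect match. However, rotation through $72^\circ$ moves each difference $x_j-x_l$ through an acute angle. By formula (2) below, the cyclic shift is therefore also an attractor of (1).

To measure how often this happens we use the standard statistical model.

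**Gaussian Matching Problem.** Let $x_j,z_j$, $1\le j\le m$, be independent standard normal vectors in $\mathbb R^n$, and let

$$y_j=\rho x_j+\tau z_j,\qquad 0<\rho\le1,\quad \tau=\sqrt{1-\rho^2}.$$

Given the two sets of points, find the correspondence between them.

Equation (1) is equivariant under relabeling, so we may take the true correspondence to be the identity. Both $n$ and $\rho$ may depend on $m$. "With high probability" means with probability tending to one as $m\to\infty$.

Dai, Cullina and Kiyavash [5] studied this model. When $n/\log m\to\infty$, their results show that the best match is the true one with high probability for $n\rho^2\ge(4+\epsilon)\log m$, and that no method succeeds for $n\rho^2\le(4-\epsilon)\log m$. Our main result, contained in Theorems 3 and 4, is the corresponding threshold for Brockett's equation. The following statements hold with high probability, for any fixed $\epsilon>0$.

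- If $n/\log m\to\infty$ and $n\rho^2\ge(12+\epsilon)\log m$, almost every solution of (1) converges to the true correspondence.
- If $n/\log m\to\infty$ and $n\rho^2\le(12-\epsilon)\log m$, a wrong correspondence is an attractor.
- For arbitrary $n\ge2$, the first conclusion holds if $n\rho^2\ge45\log m$. The second holds if $n\rho^2\le c\log m$, where $c>0$ is an absolute constant.

Thus in high dimension global convergence requires three times the signal that recovery requires. It nevertheless holds far outside the hypothesis of [1]. Rescale $y_j$ to $x_j+\sigma z_j$, with $\sigma=\tau/\rho$; this affects only the speed of (1). That hypothesis then requires $\sigma$ to be bounded, whereas we allow $\sigma^2$ to approach $n/(12\log m)$. Results of this kind are known for synchronization problems [6, 7]. We know of none for (1).

The argument runs as follows. At a local minimum, the off-diagonal numbers $\Theta_{ij}^2$ define a Markov chain on the indices. Second-order conditions force a certain weight to have nonpositive mean along this chain. Some walk of any prescribed length must therefore have nonpositive weight. This replaces an unknown orthogonal matrix by a bounded number of data points, to which a union bound applies.

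For fixed $n\ge2$ the third statement shows that (1) typically has false attractors even without noise. The last section gives a remedy that needs no randomness. If the errors are less than half the nearest neighbor distances, a relaxation on $O(2m)$ converges to the best match from almost every initial condition.

## OPTIMALITY CONDITIONS ON THE ORTHOGONAL GROUP

Call a stationary point a *second-order point* if the Hessian there is positive semidefinite. We use two standard facts about steepest descent for a real analytic function on a compact real analytic Riemannian manifold. Every solution converges to a stationary point [8]. The solutions whose limit is not a second-order point start in a set of measure zero; this is the saddle avoidance theorem of [9], applied to the time-one map.

If $\Pi$ is a matrix of $\pi$ and $\Omega$ is skew-symmetric, then, as in [1, 2],

$$\eta(\Pi e^{t\Omega})=\eta(\Pi)+2t^2\sum_{j<l}s_\pi(j,l)\,\Omega_{jl}^2+O(t^3),\qquad s_\pi(j,l)=\langle x_{\pi(j)}-x_{\pi(l)},\,y_j-y_l\rangle.\tag{2}$$

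We call $\pi$ an *attractor* if $s_\pi(j,l)>0$ for all $j\ne l$. Its matrices are then exponentially stable equilibria of (1). Interchanging the partners of $y_j$ and $y_l$ raises the cost by $2s_\pi(j,l)$. Also, $(\Theta_{ij}^2)$ is doubly stochastic, so by Birkhoff's theorem the matrices of a best match minimize $\eta$ over $O(m)$.

At a general point we use a rotation adapted to a single entry of $\Theta$. Variations built around one entry are also used by Jin [10], for the function $\sum\Theta_{ij}^4$.

**Lemma 1.** *Let $\Theta$ be a second-order point of $\eta$, and put $B_{ij}=\Theta_{ij}^2$. If $\mu_j=1-B_{jj}>0$, then*

$$\Big\langle x_j-\sum_{i\ne j}\frac{B_{ij}}{\mu_j}x_i,\ \ y_j-\sum_{l\ne j}\frac{B_{jl}}{\mu_j}y_l\Big\rangle\le0.\tag{3}$$

*Proof.* List the index $j$ first, and write $\Theta_{jj}=\cos t_0$ with $\sin t_0>0$. Orthogonality shows that $\Theta=\Theta(t_0)$, where

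$$\Theta(t)=\begin{bmatrix}\cos t&-\sin t\;v^T\\ \sin t\;u&R+\cos t\;uv^T\end{bmatrix}.$$

Here $u$ and $v$ are unit vectors, $Rv=0$, $R^Tu=0$, and $R^TR=I-vv^T$. These relations make $\Theta(t)$ orthogonal for every $t$.

Now $\phi(\Theta(t))=q(\cos t)$ for a polynomial $q$ of degree at most two. The coefficient of its quadratic term is

$$\langle x_j,y_j\rangle-\sum_iu_i^2\langle x_i,y_j\rangle-\sum_lv_l^2\langle x_j,y_l\rangle+\sum_{i,l}u_i^2v_l^2\langle x_i,y_l\rangle .$$

This is the left side of (3), since $u_i^2=B_{ij}/\mu_j$ and $v_l^2=B_{jl}/\mu_j$. Because $\sin t_0\ne0$, the conditions at a second-order point give $q'(\cos t_0)=0$ and $q''\le0$. ∎

A *walk of length $k$* is a sequence of indices $j_0,j_1,\dots,j_{k+1}$ in which consecutive terms differ. Its *weight* is

$$\sum_{s=1}^k\langle x_{j_s}-x_{j_{s-1}},\ y_{j_s}-y_{j_{s+1}}\rangle .$$

**Theorem 1.** *Suppose that, for some $k\ge1$, every walk of length $k$ has positive weight. Then the identity is the unique best match, and its matrices are the only second-order points of $\eta$. Almost every solution of (1) converges exponentially to one of them.*

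*Proof.* Suppose that a second-order point is not diagonal. Then $J=\{j:\mu_j>0\}$ is nonempty. Since $B$ is doubly stochastic, the numbers $B_{jl}/\mu_j$, $l\ne j$, are the transition probabilities of a Markov chain on $J$, and $\mu$ is an invariant measure.

Run this chain in its stationary state. Given $j_s=j$, the states $j_{s-1}$ and $j_{s+1}$ are independent, with laws $B_{ij}/\mu_j$ and $B_{jl}/\mu_j$. By (3), every term of the weight has nonpositive expectation. Some walk of length $k$ therefore has nonpositive weight, a contradiction.

The matrices of any best match are second-order points, so the only best match is the identity. The walk $j,l,j,l,\dots$ has weight $k\,s_{\rm id}(j,l)$, so the identity is an attractor. The two facts quoted above complete the proof. ∎

To apply this criterion we must allow for walks that visit some indices much more often than others. Let $d_i$ be the number of occurrences of $i$ in a walk of length $k$, so that $\sum d_i=k+2$. Let $p$ be the number of $s\in\{1,\dots,k\}$ with $j_{s-1}=j_{s+1}$. The weight equals $\sum M_{ij}\langle x_i,y_j\rangle$, where

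$$M=\sum_{s=1}^k(e_{j_s}-e_{j_{s-1}})(e_{j_s}-e_{j_{s+1}})^T$$

and the $e_i$ are the standard basis vectors of $\mathbb R^m$.

**Lemma 2.** *We have $\operatorname{tr}M=k+p$. With sums taken over the indices visited,*

$$\sum_i\frac{M_{ii}^2}{d_i}\le k+3p,\qquad\sum_{i\ne j}\frac{M_{ij}^2}{\min(d_i,d_j)}\le5k-p .$$

*Proof.* Write $M=\Delta-2F+P$, where

$$\Delta=\sum_s e_{j_s}e_{j_s}^T,\qquad F=\tfrac12\sum_s\left(e_{j_{s-1}}e_{j_s}^T+e_{j_s}e_{j_{s+1}}^T\right),\qquad P=\sum_s e_{j_{s-1}}e_{j_{s+1}}^T .$$

In each of these matrices the entries sum to $k$, and the $(i,j)$ entry lies between $0$ and $\min(d_i,d_j)$. Moreover, $\Delta$ is diagonal, $F$ has zero diagonal, and $\operatorname{tr}P=p$. Hence $M_{ii}^2/d_i\le\Delta_{ii}+3P_{ii}$. For $i\ne j$ we have $M_{ij}^2\le4F_{ij}^2+P_{ij}^2$, so $M_{ij}^2/\min(d_i,d_j)\le4F_{ij}+P_{ij}$. Summing gives the result. ∎

A first consequence is a deterministic accuracy condition with a best possible constant. Below, $W_T$ denotes the principal submatrix of $W$ indexed by $T$, and $\|\cdot\|_F$ is the Frobenius norm.

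**Theorem 2.** *Write $\langle x_i,y_j\rangle=\lambda\delta_{ij}+W_{ij}$ with $\lambda>0$. If $\|W_T\|_F^2<\frac16\lambda^2|T|$ for every nonempty $T$, the conclusions of Theorem 1 hold. The constant $\frac16$ cannot be increased.*

*Proof.* Choose $\theta<1$ such that $\|W_T\|_F^2\le\frac16\theta\lambda^2|T|$ for all $T$. Choose $k$ with $\theta(k+2)<k$, and consider a walk of length $k$. Summing the hypothesis over the sets $T=\{i:d_i\ge r\}$, $r=1,2,\dots$, gives

$$\sum_{i,j}\min(d_i,d_j)W_{ij}^2\le\tfrac16\theta\lambda^2(k+2).$$

By Lemma 2 and the Cauchy–Schwarz inequality,

$$\Big(\sum M_{ij}W_{ij}\Big)^2\le\tfrac16\theta\lambda^2(k+2)(6k+2p)<\lambda^2(k+p)^2 .$$

The weight $\lambda(k+p)+\sum M_{ij}W_{ij}$ is therefore positive.

For sharpness take $m=n=3$ and $x_i=e_i$, and let the $y_j$ be the columns of $\lambda I+W$ with

$$W=t\begin{bmatrix}-1&-1&2\\2&-1&-1\\-1&2&-1\end{bmatrix}.\tag{4}$$

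Here $\|W_T\|_F^2$ equals $t^2$, $7t^2$, $18t^2$ for $|T|=1,2,3$, so it is at most $6t^2|T|$. For the cycle $\pi(j)=j+1 \pmod 3$, every $s_\pi(j,l)$ equals $6t-\lambda$. This cycle is thus an attractor as soon as $t>\lambda/6$. ∎

## THE DESCENT EQUATION FOR GAUSSIAN DATA

The squared Gaussian fluctuations on a bounded set of indices can add up to about $2\log m$ per index. Together with the constant in Theorem 2, this suggests the value $12\log m$. We cannot use Theorem 2 itself, since large sets $T$ violate its hypothesis. Theorem 1, on the other hand, involves only $k+2$ indices at a time.

**Theorem 3.** *In the Gaussian matching problem, put $\beta=(\log m)/n$ and fix $\epsilon>0$. If*

$$\rho\ge(1+\epsilon)\left(\sqrt{(12+16\rho^2)\beta}+8\beta\right),\tag{5}$$

*then with high probability the conclusions of Theorem 1 hold. In particular, they hold with high probability in each of the following cases:*

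(a) $n\rho^2\ge45\log m$;

(b) $n/\log m\to\infty$ *and* $n\rho^2\ge(12+\epsilon)\log m$.

*Proof.* Fix $\delta>0$ and an integer $k$ such that $\gamma=(1+\delta)(k+2)/k<1+\epsilon$. By (5), $n\ge8\log m$, so $n\ge2(k+2)$ for large $m$.

*Step 1: a uniform bound.* Take an ordered list of $w\le k+2$ distinct indices, and call them $1,\dots,w$. Apply the Gram–Schmidt process to $x_1,z_1,\dots,x_w,z_w$, obtaining orthonormal vectors $u_1,v_1,\dots,u_w,v_w$. Write

$$x_i=\sqrt n\,(u_i+a_i),\qquad z_i=\sqrt n\,(v_i+b_i).$$

Then $a_i$ is a combination of $u_1,v_1,\dots,v_{i-1},u_i$, and $b_i$ is a combination of these and $v_i$.

By Bartlett's decomposition [11], the coefficients of all the vectors $\sqrt n\,a_i$ and $\sqrt n\,b_i$ are independent. The last coefficient of each vector has the law of $\chi_\nu-\sqrt n$, for some $\nu$ with $n-2w<\nu\le n$. The others are standard normal. Gaussian concentration [12] gives $\Pr(|\chi_\nu-\mathsf E\chi_\nu|>t)\le2e^{-t^2/2}$, and $|\mathsf E\chi_\nu-\sqrt n|$ is bounded in terms of $k$. Hence, for every $\theta<\frac12$,

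$$\mathsf E\exp\Big(\theta n\sum_{i\le w}(\|a_i\|^2+\|b_i\|^2)\Big)\le K(\theta,k).$$

Choose $\theta$ with $2\theta(1+\delta)=1+\delta/2$. By Markov's inequality, the bound

$$\sum_{i\le w}(\|a_i\|^2+\|b_i\|^2)\le2(1+\delta)\beta w\tag{6}$$

fails with probability at most $K(\theta,k)m^{-(1+\delta/2)w}$. There are at most $m^w$ lists of length $w$. So with high probability (6) holds for all lists of length at most $k+2$. Assume this from now on.

*Step 2: the weight of a walk.* Given a walk of length $k$, list the indices it visits so that $d_1\ge d_2\ge\cdots$. Inequality (6) applies to every initial segment of this list. Summing it over the segments $\{i:d_i\ge r\}$, $r=1,2,\dots$, gives

$$R^2:=\sum_id_i(\|a_i\|^2+\|b_i\|^2)\le2(1+\delta)\beta(k+2)=2\gamma\beta k .\tag{7}$$

Put $g_j=\rho a_j+\tau b_j$. The weight divided by $n$ equals $\rho(k+p)+L+S$, where

$$L=\sum_{i,j}M_{ij}\big(\langle a_i,\rho u_j+\tau v_j\rangle+\langle u_i,g_j\rangle\big),\qquad S=\sum_{s=1}^k\langle a_{j_s}-a_{j_{s-1}},\ g_{j_s}-g_{j_{s+1}}\rangle .$$

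Since $\|g_j\|^2\le\|a_j\|^2+\|b_j\|^2$, the Cauchy–Schwarz inequality gives $|S|\le4R^2$.

Regard $L$ as a linear form in the coordinates of the $a_i$ and $b_i$. By the triangular structure, only the following coordinates contribute.

- For $j<i$, the coordinates $\langle a_i,u_j\rangle$, $\langle a_i,v_j\rangle$, $\langle b_i,u_j\rangle$ have coefficients $\rho(M_{ij}+M_{ji})$, $\tau M_{ij}$, $\tau M_{ji}$. The squares of these sum to at most $(1+\rho^2)(M_{ij}^2+M_{ji}^2)$.
- The coordinates $\langle a_i,u_i\rangle$, $\langle b_i,u_i\rangle$ have coefficients $2\rho M_{ii}$, $\tau M_{ii}$. The squares of these sum to $(1+3\rho^2)M_{ii}^2$.

Each of these coordinates carries the factor $d_i$ in (7), and $d_i=\min(d_i,d_j)$ for $j\le i$. The Cauchy–Schwarz inequality and Lemma 2 therefore give

$$L^2\le R^2\big[(1+3\rho^2)(k+3p)+(1+\rho^2)(5k-p)\big]\le R^2(6+8\rho^2)(k+p).$$

Combining these estimates, the weight is at least

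$$n(k+p)\left(\rho-\sqrt{(12+16\rho^2)\gamma\beta}-8\gamma\beta\right).$$

This is positive by (5), so Theorem 1 applies.

*Step 3: the special cases.* Consider the ratio $\big(\sqrt{(12+16\rho^2)\beta}+8\beta\big)/\rho$. In case (a) it is at most $\sqrt{28/45}+8/45<0.97$. In case (b) it is at most $\sqrt{12/(12+\epsilon)}+7\sqrt\beta$, and $\beta\to0$. In both cases (5) holds for large $m$, with a suitable positive constant in place of $\epsilon$. ∎

## FALSE ATTRACTORS FOR GAUSSIAN DATA

We next show that the constant $12$ is exact and that the order $\log m$ is right in every dimension $n\ge2$. The obstructions are the matrix (4) in high dimension and the pentagon in low dimension.

**Theorem 4.** *In the Gaussian matching problem, with high probability some permutation other than the identity is an attractor in each of the following cases:*

(a) $n/\log m\to\infty$ *and* $n\rho^2\le(12-\epsilon)\log m$, *with $\epsilon>0$ fixed;*

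(b) $n\ge2$ *and* $n\rho^2\le c\log m$, *where $c>0$ is a sufficiently small absolute constant.*

*Proof.* Almost surely none of the numbers $s_\pi(j,l)$, $j\ne l$, vanishes, so every best match is an attractor. It suffices to produce one of two things.

1. A pair with $s_{\rm id}(j,l)<0$. The best match is then an attractor other than the identity.
2. A cycle $\pi$ with $s_\pi(j,l)>0$ whenever $j\ne l$ and $\pi$ moves $j$. If the first alternative does not occur, the pairs fixed by $\pi$ also have $s_\pi>0$, and $\pi$ is an attractor.

*Case (a).* Put $\ell=\log m$. Passing to subsequences, assume that $\rho\sqrt{n/\ell}\to\lambda<\sqrt{12}$. Note that $\tau\to1$. Since $n/\ell\to\infty$, with high probability $\langle x_i,x_j\rangle/n=\delta_{ij}+o(1)$ uniformly in $i,j$. Condition on such $x$'s. Then, uniformly,

$$\frac{\langle x_i,y_j\rangle}{\sqrt{n\ell}}=\lambda\delta_{ij}+H_{ij}+o(1),\qquad H_{ij}=\frac{\tau\langle x_i,z_j\rangle}{\sqrt{n\ell}} .$$

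The matrix $H$ is centered Gaussian with independent columns. Any bounded collection of distinct entries has covariance $(I+o(1))/\ell$. By the formula for the Gaussian density, such entries lie within $1/\ell$ of fixed values $h_1,h_2,\dots$ with probability

$$m^{-\frac12\sum h_r^2+o(1)}.\tag{8}$$

Fix a $k\times k$ matrix $W$ with $\|W_T\|_F^2<2|T|$ for all nonempty $T$. Choose $k$ disjoint blocks of $\lfloor m/k\rfloor$ indices. An *occurrence* of $W$ is a $k$-tuple, with one index from each block, on which the principal submatrix of $H$ is entrywise within $1/\ell$ of $W$. Let $N$ count the occurrences. By (8),

$$\mathsf EN=m^{k-\frac12\|W\|_F^2+o(1)} .$$

Disjoint tuples give independent events. Two tuples that agree exactly in the positions $T$ are both occurrences with probability $m^{-\|W\|_F^2+\frac12\|W_T\|_F^2+o(1)}$. Hence

$$\frac{\operatorname{Var}N}{(\mathsf EN)^2}\le\sum_{T\ne\emptyset}m^{-|T|+\frac12\|W_T\|_F^2+o(1)}\to0,$$

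and $N\ge\frac12\mathsf EN>0$ with high probability.

If $\lambda<2$, choose $t$ with $\lambda/2<t<1$. Let $W$ be the $2\times2$ matrix with $-t$ on the diagonal and $t$ off it. An occurrence has $s_{\rm id}/\sqrt{n\ell}=2\lambda-4t+o(1)<0$, which is the first alternative.

If $\lambda\ge2$, choose $t$ with $\lambda/6<t<1/\sqrt3$, and let $W$ be the matrix (4). For an occurrence, let $\pi$ be the corresponding three-cycle. Pairs within the cycle have $s_\pi/\sqrt{n\ell}=6t-\lambda+o(1)>0$. For $j$ in the cycle and $l$ outside it,

$$\frac{s_\pi(j,l)}{\sqrt{n\ell}}=\lambda+2t+o(1)+H_{ll}-H_{\pi(j)l}-H_{lj}.$$

Condition on the nine entries that define the occurrence. The sum of the last three terms is then Gaussian, with mean $o(1)$ and variance $(3+o(1))/\ell$. The conditional probability that $s_\pi(j,l)\le0$ for some such $j,l$ is therefore at most

$$m^{1-(\lambda+2t)^2/6+o(1)} .$$

This tends to zero, because $\lambda+2t>8/3>\sqrt6$. So the expected number of occurrences spoiled in this way is $o(\mathsf EN)$. By Markov's inequality, with high probability some occurrence is unspoiled, which is the second alternative.

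*Case (b).* Take $c<\frac12$. Given $d=x_j-x_l$, we have $s_{\rm id}(j,l)<0$ with probability

$$\Pr\Big(\xi>\frac{\|d\|}{\sqrt2\,\sigma}\Big),\qquad \sigma=\tau/\rho,\tag{9}$$

where $\xi$ is standard normal.

Suppose first that $\rho^2\le\frac12$. With probability at least $\frac12$ we have $\|d\|^2\le4n$, and then $\|d\|/(\sqrt2\sigma)\le2\sqrt{c\log m}$. So each of $\lfloor m/2\rfloor$ disjoint pairs independently has $s_{\rm id}<0$ with probability at least $m^{-2c-o(1)}$. With high probability one of them does.

Now suppose that $\rho^2>\frac12$, so that $n\le2c\log m$. Rescale so that $y_j=x_j+\sigma z_j$. Put $h=m^{-1/n}$ and $r=\sqrt{n/e}\;h^\alpha$, where $\alpha$ will be $1$ or $\frac54$. Let $\delta>0$ be a small absolute constant, chosen below. The letter $K$ denotes constants depending only on $\delta$, and $c$ is chosen last.

There are at least $2^{-n}m^\alpha$ disjoint open balls of radius $r$ with centers within $\sqrt n$ of the origin. The volume of the unit ball lies between $(4/n)^{n/2}$ and $(2\pi e/n)^{n/2}$. Hence each of our balls has Gaussian measure at most $m^{-\alpha}$, and any ball of radius $\delta r$ inside one of them has measure at least $K^{-n}m^{-\alpha}$.

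We define *good* balls in one of two ways.

- If $\sigma\ge h^{5/4}$, take $\alpha=\frac54$. A ball is good if it contains exactly two of the $x$'s and this pair has $s_{\rm id}<0$. Here $\|d\|/(\sqrt2\sigma)\le\sqrt n$. By (9), a ball is good with probability at least $K^{-n}m^{-1/2}$.
- If $\sigma<h^{5/4}$, take $\alpha=1$. In each ball fix a concentric regular pentagon of circumradius $r/10$. A ball is good if it contains exactly five of the $x$'s, one within $\delta r$ of each vertex. This has probability at least $K^{-n}$.

In both cases the expected number of good balls is at least $K^{-n}m^{3/4}$, which is at least $m^{5/8}$ if $c$ is small. Changing one pair $(x_j,z_j)$ changes the number by at most $2$. Its variance is therefore at most $2m$, by the Efron–Stein inequality [12]. So a good ball exists with high probability. When $\sigma\ge h^{5/4}$ this gives the first alternative.

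When $\sigma<h^{5/4}$, note that with high probability $\max_j\|z_j\|\le3\sqrt{\log m}$. With $u=(\log m)/n\ge1/(2c)$, we get

$$\max_j\|y_j-x_j\|\le3\sqrt{eu}\;e^{-u/4}\,r\le\delta r$$

if $c$ is small. Let $\pi$ be the cyclic shift of the five points in a good ball with center $o$. For an exact pentagon without noise, pairs within the cycle have $s_\pi(j,l)=\cos72^\circ\,\|x_j-x_l\|^2>0$. We choose $\delta<1/20$ so small that positivity survives displacements of size $2\delta r$.

If $j$ is in the cycle and $l$ is not, then $\|o-x_l\|\ge r$. Both $x_{\pi(j)}-x_l$ and $y_j-y_l$ lie within $r/4$ of $o-x_l$, so $s_\pi(j,l)>0$. This is the second alternative. ∎

When $n/\log m\to\infty$ and $n\rho^2/\log m$ lies between $4+\epsilon$ and $12-\epsilon$, the true correspondence is the best match by [5]. The attractor of Theorem 4 is then a local minimum that is not global.

We have not determined the exact constant when $n$ is of order $\log m$. Our theorems also do not estimate the basin of a false attractor or the time spent near saddle points.

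## A DESCENT EQUATION ON A LARGER GROUP

We return to arbitrary data. Put

$$r_i=\tfrac12\min_{l\ne i}\|x_i-x_l\|,$$

and suppose that some permutation $\pi$ satisfies

$$\|x_{\pi(j)}-y_j\|<r_{\pi(j)}\quad\text{for all }j.\tag{10}$$

This is the accuracy condition from which Theorem 5 of [1] is derived. The displayed statement of that theorem places the factor $\frac12$ on squared distances, a weaker requirement that we do not treat. The pentagon shows that (10) does not make (1) globally convergent.

Define $C_{ij}=\|x_i-y_j\|^2-r_i^2$. For $\Theta\in O(2m)$ with upper left $m\times m$ block $Z$, let

$$\hat\eta(\Theta)=\sum_{i,j=1}^mC_{ij}Z_{ij}^2 .$$

This is a sum of $n+2$ terms $\operatorname{tr}\Theta^TQ\Theta N$ with diagonal $Q$ and $N$, and its definition does not involve $\pi$. Write $\circ$ for the entrywise product. Along the descent equation for $\hat\eta$, the block $Z$ obeys the closed equation

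$$\dot Z=Z(C\circ Z)^TZ-C\circ Z.\tag{11}$$

For orthogonal $Z$, equation (11) is exactly (1). The enlargement thus amounts to starting the equation at a contraction instead of on the group. The passage from contractions to $O(2m)$ is Halmos's dilation [13]. The use of a rank deficiency in the proof below is borrowed from low-rank semidefinite optimization [14].

**Theorem 5.** *Under (10), $\pi$ is the unique best match, and at every second-order point of $\hat\eta$ the block $Z$ is a matrix of $\pi$. Along almost every solution of the descent equation on $O(2m)$, the block $Z$ converges exponentially to a matrix of $\pi$. The same holds for (11), for Lebesgue almost every $Z(0)$ of operator norm less than one.*

*Proof.* Relabel so that $\pi$ is the identity. Then $C_{jj}<0$. For $i\ne j$ we have $\|x_i-x_j\|\ge r_i+r_j$, so $\|x_i-y_j\|>r_i$ and $C_{ij}>0$. In particular, the identity is the unique best match.

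Let $\Theta$ be a second-order point. Denote its first $m$ columns by $U=\begin{bmatrix}Z\\V\end{bmatrix}$, and put $G=C\circ Z$. Stationarity says that $\Theta^T\operatorname{diag}(G,0)$ is symmetric. Thus $\Lambda=Z^TG$ is symmetric, $G=Z\Lambda$, and $V\Lambda=0$.

We claim that $\Lambda$ is negative semidefinite. Suppose that $\Lambda q=\mu q$ with $\mu>0$ and $\|q\|=1$. Then $Vq=0$. Since $V$ is square, there is a unit vector $w$ with $V^Tw=0$, and $(0,w)\in\mathbb R^{2m}$ is orthogonal to the columns of $U$. Apply to $\Theta$ the plane rotation that turns $Uq$ toward $(0,w)$ through the angle $t$. It replaces $Z$ by $Z-(1-\cos t)Zqq^T$, and so changes $\hat\eta$ by $-\mu t^2+O(t^4)$. This is impossible at a second-order point.

Choose a diagonal matrix $D$ of signs with $D_{jj}Z_{jj}\ge0$. Since $DZ$ is a contraction,

$$0\le\operatorname{tr}\big[(I-DZ)(-\Lambda)\big]=\operatorname{tr}G^T(D-Z)=\sum_jC_{jj}|Z_{jj}|(1-|Z_{jj}|)-\sum_{i\ne j}C_{ij}Z_{ij}^2 .$$

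Every term on the right is nonpositive. Hence $Z$ is diagonal, with entries $0$ or $\pm1$. If $Z_{jj}=0$, the $j$th basis vector of $\mathbb R^{2m}$ is orthogonal to the columns of $U$. Rotating the $j$th column toward it changes $\hat\eta$ by $C_{jj}\sin^2t$, which is again impossible. So $Z=D$, and convergence from almost every point of $O(2m)$ follows.

The linearization of (11) at $D$ splits into blocks of size one and two. Its eigenvalues are $2C_{jj}$, together with $C_{ii}+C_{jj}$ and $C_{ii}+C_{jj}-C_{ij}-C_{ji}$ for $i<j$. All are negative, so the convergence is exponential.

Finally, over the open unit ball the map $\Theta\mapsto Z$ is a surjective submersion. The exceptional initial conditions for (11) have a null preimage, and so they form a null set. ∎

For Gaussian data of fixed dimension, scaled so that $y_j=x_j+\sigma z_j$, condition (10) fails with probability at most

$$m^2\Pr\big(\|x_1-x_2\|\le2\sigma\|z_1\|\big)=O(m^2\sigma^n).$$

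So with high probability (11) finds the true correspondence from almost every contraction when $\sigma=o(m^{-2/n})$. This is the range in which Kunisky and Niles-Weed [15] show that the best match recovers the correspondence perfectly. By Theorem 4(b), for fixed $n\ge2$ the same equation restricted to $O(m)$ has, with high probability, a false attractor throughout that range.

## REFERENCES

1. R. W. Brockett, Least squares matching problems, *Linear Algebra Appl.* 122–124:761–777 (1989).
2. R. W. Brockett and W. S. Wong, A gradient flow for the assignment problem, in *New Trends in Systems Theory*, Birkhäuser, Boston, 1991, pp. 170–177.
3. W. S. Wong, Matrix representation and gradient flows for NP-hard problems, *J. Optim. Theory Appl.* 87:197–220 (1995).
4. X. Ge, S. Cheng, G. Zhang, and R.-B. Wu, Optimization landscapes of variational quantum algorithms, arXiv:2603.05190 (2026).
5. O. E. Dai, D. Cullina, and N. Kiyavash, Database alignment with Gaussian features, in *Proc. AISTATS*, 2019; arXiv:1903.01422.
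6. A. S. Bandeira, N. Boumal, and V. Voroninski, On the low-rank approach for semidefinite programs arising in synchronization and community detection, in *Proc. COLT*, 2016.
7. A. D. McRae, P. Abdalla, A. S. Bandeira, and N. Boumal, Nonconvex landscapes for $\mathbf Z_2$ synchronization and graph clustering are benign near exact recovery thresholds, arXiv:2407.13407 (2024).
8. S. Łojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, in *Seminari di Geometria 1982–1983*, Univ. Bologna, 1984, pp. 115–117.
9. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, First-order methods almost always avoid strict saddle points, *Math. Program.* 176:311–337 (2019).
10. D. Jin, Local maxima of the entrywise $\ell_4$ norm on the orthogonal group, arXiv:2607.12431 (2026).
11. R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, New York, 1982.
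12. S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford U.P., 2013.
13. P. R. Halmos, Normal dilations and extensions of operators, *Summa Brasil. Math.* 2:125–134 (1950).
14. M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre, Low-rank optimization on the cone of positive semidefinite matrices, *SIAM J. Optim.* 20:2327–2351 (2010).
15. D. Kunisky and J. Niles-Weed, Strong recovery of geometric planted matchings, in *Proc. ACM–SIAM Symposium on Discrete Algorithms*, 2022.
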